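\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Parallel splitting with identification metrics: the rate $k^{-2-\nu}$ for partially separable convex problems with known bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize a known convex function plus a sum of convex elements. Each element depends on at most $\omega$ known linear forms, has its own first-order oracle, and has H\"older continuous subgradients with exponent $\nu\in[0,1]$. A bound on the argument of each element at a solution is given, as happens under box constraints, and errors are measured relative to the sum of the H\"older constants scaled by these bounds. We present a parallel splitting method that reaches accuracy $\varepsilon$ in $O((\omega^2/\varepsilon)^{1/(2+\nu)})$ iterations, for any number of variables and elements. An iteration minimizes exactly the known function plus a quadratic (within the bounds, if $\nu>0$) and evaluates each element $O(\omega^3\log(2\omega/\varepsilon))$ times. For fixed $\omega$, the error after $k$ iterations improves from the accelerated $1/k^2$ to $1/k^3$ for smooth elements, and from the $1/k$ of smoothing and ADMM to $1/k^2$ for nonsmooth ones. We also prove that the exponent $2+\nu$ is optimal when $\omega$ may grow logarithmically, even for randomized methods with polynomially many evaluations per round.
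\end{abstract}

\section{Introduction}
\label{sec:int}

Many large optimization problems are sums of terms that involve few variables each. This property, partial separability, underlies the partitioned quasi-Newton methods of Griewank and Toint~\cite{GT82} and the theory of parallel coordinate descent~\cite{RT16,FR15}. Since all the terms can be evaluated at the same time, a basic question is how many parallel rounds of evaluations are needed.

Lopes, Santos and Silva~\cite{LSS19,LSS25} combined coordinate descent with the identification of active constraints. Their methods run in cycles, and each cycle reweights the variables according to what the previous one revealed about the solution. The practical gains are clear, but the complexity bound of~\cite{LSS25} does not improve with identification, and it needs an error bound condition. That work closes by asking for a setting in which identification can be used with weaker differentiability assumptions.

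We show that reweighting in cycles improves the \emph{global} worst-case rate, with or without differentiability, when it is applied to the metric of a splitting method. Consider $M$ convex elements of dimension at most $\omega$, each evaluated separately. Suppose that element $j$ has $\nu$-H\"older subgradients with constant $L_j$, and that its argument at a solution lies in a known ball of radius $R_j$. Put $\Gamma=\sum_jL_jR_j^{1+\nu}$. To our knowledge, the best published rates that are free of the problem size and of error bound constants are $O(\Gamma/k^2)$ for $\nu=1$, by acceleration~\cite{N83}, and $O(\Gamma/k)$ for $\nu=0$, by smoothing or splitting~\cite{N05,CP11,HY12}. Interior-point methods need about $\sqrt{M\omega}$ iterations per digit. Dong et al.~\cite{DJLPY22} use about $M\omega$ evaluations per digit, but make them sequentially.

Our main result (Theorem~\ref{teo:main} and Corollary~\ref{cor:rounds}) is the rate
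\[
O\bigl(\omega^2\,\Gamma/k^{2+\nu}\bigr)
\]
after $k$ iterations. It assumes no strong convexity, error bound or nondegeneracy. Each iteration makes $O(\omega^3\log(2\omega k))$ evaluations per element and solves exactly one coupled subproblem in which every element is replaced by a quadratic, as in a partitioned quasi-Newton method. For Lasso and $\ell_1$ regression this subproblem is a linear system, and the rate $1/k^2$ needs only $O(\log k)$ factorizations (Corollary~\ref{cor:l1}). Theorem~\ref{teo:lower} gives the lower bound $\Omega(\Gamma/k^{2+\nu})$ for $k$ rounds of any randomized method, with elements that depend on logarithmically many linear forms. For large constant $\omega$ it holds with an arbitrarily small loss in the exponent.

The underlying iteration is the Peaceman--Rachford splitting~\cite{LM79}. Barrier smoothing inside ADMM appears in~\cite{LMYZ21}; see also~\cite{PG26}. Xiong and Freund~\cite{XF24} rescale a primal--dual method by the barrier Hessian at a central point, and~\cite{ZGU26} learns the metric online, with trajectory-dependent guarantees. In the scalar case our metric behaves like the \emph{square root} of a barrier Hessian. For network flows, bounded capacities are known to allow fewer than $\sqrt M$ interior-point steps~\cite{LS20}. The known parallel lower bounds for general convex functions~\cite{DG20} use a single function of high dimension. Ours encodes the pointer chasing problem of~\cite{NW93} in many small elements.

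Section~\ref{sec:back} states the problem and the assumptions. Section~\ref{sec:fixed} analyzes the splitting with a fixed metric. Section~\ref{sec:method} builds the metrics and proves the convergence results, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:rem} lists what remains open.

\section{Background}
\label{sec:back}

The problem is
\begin{equation}\label{eq:prob}
\min_{x\in\R^n}\ F(x):=\psi(x)+\sum_{j=1}^Mf_j(A_jx).
\end{equation}
The function $\psi$ is known, proper, closed and convex, and it may include constraints. The matrices $A_j\in\R^{d_j\times n}$ are known and $d_j\le\omega$. The \emph{elements} $f_j:\R^{d_j}\to\R$ are convex. An \emph{evaluation} returns the value and a subgradient of one element at one point. In a \emph{round}, each element is evaluated at up to $\tau$ points, chosen from the answers of earlier rounds.

We write $\|\cdot\|$ for the Euclidean norm, $\|a\|_H^2=a^THa$, $[p]=\{1,\dots,p\}$, and $\avg$ for an arithmetic mean.

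\begin{assumption}\label{ass:holder}
There are known $\nu\in[0,1]$ and $L_j>0$ such that $\|g-g'\|\le L_j\|u-u'\|^\nu$ whenever $g\in\partial f_j(u)$ and $g'\in\partial f_j(u')$. Here $0^0=1$, so $\nu=0$ covers all Lipschitz elements.
\end{assumption}

\begin{assumption}\label{ass:radii}
There are a known point $x^0$ and known $R_j>0$ such that some minimizer $x^*$ of $F$ satisfies $\|A_j(x^*-x^0)\|\le R_j$ for all $j$. Moreover, $\dom\psi$ is bounded or $\bigcap_j\ker A_j=\{0\}$.
\end{assumption}

The last sentence only ensures that our subproblems have solutions. We set
\[
F^*=F(x^*),\qquad w_j=L_jR_j^{1+\nu},\qquad \Gamma=\sum_{j=1}^Mw_j.
\]
In the setting of~\cite{LSS25} with a bounded box, $A_j$ selects the variables of one term, $\psi$ is the regularizer plus the indicator of the box, $x^0$ is the center of the box, and $R_j$ is half the diagonal of its projection on those variables.

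This scale does not make the classical rates improvable for the usual methods. Take $\sum_{i=1}^{k+1}|x_i-x_{i-1}|^{1+\nu}$ on $[-1,1]^{k+1}$, with the constant $x_0=1$, so that $\Gamma=O(k)$. Gradient and coordinate methods started at the origin still have $x_{k+1}=0$ after $k$ rounds. Their error is then at least $(k+1)^{-\nu}=\Omega(\Gamma/k^{1+\nu})$.

It is convenient to normalize the elements by
\[
U_j(x)=\frac{A_j(x-x^0)}{R_j},\qquad \phi_j(u)=\frac{f_j(A_jx^0+R_ju)}{w_j}.
\]
Then $F=\psi+\sum_jw_j\,\phi_j\circ U_j$, each $\phi_j$ has H\"older constant $1$, and $U_j(x^*)$ lies in the closed unit ball $B_j$ of $\R^{d_j}$. We drop the index $j$ when discussing a single element.

For $g\in\partial\phi(z)$ and $g'\in\partial\phi(u)$, convexity gives
\begin{equation}\label{eq:upper}
0\le\phi(u)-\phi(z)-\ip{g}{u-z}\le\ip{g'-g}{u-z}\le\|u-z\|^{1+\nu}.
\end{equation}
Let $\phi^*$ be the conjugate of $\phi$. The Fenchel--Young gap is
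\begin{equation}\label{eq:gap}
G(z,v):=\phi(z)+\phi^*(v)-\ip{z}{v}=\sup_a\,\{\ip va-\phi(z+a)+\phi(z)\}\ge0.
\end{equation}
Taking $a$ of length $\theta$ along $v-g$ and using~\eqref{eq:upper}, we obtain
\begin{equation}\label{eq:coco}
\|v-g\|\le G(z,v)/\theta+\theta^\nu\qquad\text{for all }g\in\partial\phi(z),\ \theta>0.
\end{equation}
Finally, fix $g^0\in\partial\phi(0)$. A \emph{test pair} is a pair $(u,v)$ with $u\in B$, $v\in\dom\phi^*$ and $\|v-g^0\|\le1$.

\section{On the splitting with a fixed metric}
\label{sec:fixed}

Each element keeps a state $(z_j,y_j,H_j)$, where $H_j\succ0$ has order $d_j$. Iteration $t$ starts with the \emph{coupling step}
\begin{equation}\label{eq:master}
x^t\in\argmin_{x\in\X}\ \psi(x)+\sum_{j=1}^Mw_j\Bigl(\ip{y_j}{U_j(x)}+\tfrac12\|U_j(x)-z_j\|^2_{H_j}\Bigr).
\end{equation}
Here $\X=\R^n$ if $\nu=0$, and $\X=\{x: U_j(x)\in B_j,\ j\in[M]\}$ if $\nu>0$. When the radii come from a box contained in the definition of $\psi$, as above, these constraints are redundant. Each element then computes
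\begin{equation}\label{eq:uv}
u^t=U(x^t),\qquad v^t=y+H(u^t-z).
\end{equation}
In the \emph{local step}, it replaces $(z,y)$ by a pair $(z^t,y^t)$ such that
\begin{equation}\label{eq:line}
y^t+Hz^t=v^t+Hu^t.
\end{equation}
The choice $y^t\in\partial\phi(z^t)$ gives the Peaceman--Rachford method. We will choose differently, so the two lemmas below use only~\eqref{eq:master}--\eqref{eq:line}.

For a fixed test pair $(u,v)$, define
\begin{align}
r^t&=\ip{v^t-v}{u-u^t}-G(u,v),\notag\\
D(z,y)&=\ip{y-v}{z-u}+G(u,v)=\phi(u)-\phi(z)-\ip{y}{u-z}+G(z,v).\label{eq:D}
\end{align}

\begin{lemma}\label{lem:gap}
Let $\hat x=\sum_t\lambda_tx^t$ be a convex combination of points produced by coupling steps, and let $v_j\in\partial\phi_j(U_j(\hat x))$. Then each $(U_j(x^*),v_j)$ is a test pair, and for these pairs
\[
F(\hat x)-F^*\le\sum_jw_j\sum_t\lambda_tr_j^t.
\]
\end{lemma}
\begin{proof}
We have $\|v_j-g_j^0\|\le\|U_j(\hat x)\|^\nu\le1$ because $\hat x\in\X$. Since $x^*\in\X$, optimality in~\eqref{eq:master} gives
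\[
\psi(x^t)-\psi(x^*)\le\sum_jw_j\ip{v_j^t}{U_j(x^*)-u_j^t}.
\]
For the convex function $\mathcal L(x)=\psi(x)+\sum_jw_j(\ip{v_j}{U_j(x)}-\phi_j^*(v_j))$, this reads $\mathcal L(x^t)-F^*\le\sum_jw_jr_j^t$. Now average over $t$ and use $\mathcal L(\hat x)=F(\hat x)$.
\end{proof}

\begin{lemma}\label{lem:id}
Suppose an element starts from $(z^0,y^0)$ and performs $T$ iterations with the same matrix $H$. Let $s^t=\sum_{i=1}^t(u^i-z^i)$, with $s^0=0$. For every test pair,
\[
\sum_{t=1}^T\bigl(r^t+D(z^t,y^t)\bigr)=\ip{v-y^0-H(u-z^0)}{s^T}-\|s^T\|_H^2.
\]
\end{lemma}
\begin{proof}
Put $a^t=u^t-z^t$. By~\eqref{eq:uv} and~\eqref{eq:line}, $y^t=v^t+Ha^t$ and
\[
y^t-Hz^t=y^{t-1}-Hz^{t-1}+2Ha^t=y^0-Hz^0+2Hs^t.
\]
Therefore
\begin{align*}
r^t+D(z^t,y^t)&=\ip{v-v^t+H(z^t-u)}{a^t}\\
&=\ip{v-Hu-(y^{t-1}-Hz^{t-1})-Ha^t}{a^t}\\
&=\ip{v-y^0-H(u-z^0)}{a^t}-\|s^t\|_H^2+\|s^{t-1}\|_H^2.
\end{align*}
Summing over $t$ gives the identity.
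\end{proof}

Lemma~\ref{lem:id} holds whatever the other elements do. The classical analysis discards the terms $D(z^t,y^t)$ and obtains the rate $1/T$. We will use them instead to bound the right-hand side of the same identity in the next cycle.

\section{Parallel splitting with identification metrics}
\label{sec:method}

\subsection{Metrics for the method}

The local step will return a pair that is slightly off the graph of $\partial\phi$, together with a matrix that describes the element around that pair.

\begin{definition}\label{def:central}
Let $\eta\in(0,1]$ and $\rho\ge1$. A triple $(z,y,Q)$ with $z\in B$ and $Q\succ0$ is \textbf{$(\eta,\rho)$-central} if
\begin{align}
\phi(u)&\ge\phi(z)+\ip y{u-z}+\frac\eta\rho\|u-z\|_Q^2-\frac\eta2&&\text{for all }u\in B,\label{eq:c1}\\
\|Q^{-1}(v-y)\|&\le G(z,v)+\frac\eta2&&\text{for all }v\in\dom\phi^*.\label{eq:c2}
\end{align}
\end{definition}

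Such triples must be found on the affine set~\eqref{eq:line}. For the absolute value there is a formula.

\begin{proposition}\label{prop:abs}
Let $\phi(u)=\frac12|u+\beta|$ on $\R$, let $H>0$, $c\in\R$ and $\mu=\eta/3$, and put
\[
\gamma(z)=\frac{z+\beta}{2(|z+\beta|+\mu)}.
\]
Let $z$ be the projection onto $[-1,1]$ of the root of $\gamma(z)+Hz=c$. Then, with
\[
y=c-Hz,\qquad Q=\frac1{|z+\beta|+\mu}+\frac{|y-\gamma(z)|}\mu,
\]
the triple $(z,y,Q)$ is $(\eta,12)$-central.
\end{proposition}
\begin{proof}
Write $b=z+\beta$ and $\sigma=|b|+\mu$, and let $|u|\le1$. Since $\frac12-|\gamma(z)|=\mu/(2\sigma)$,
\[
\phi(u)-\phi(z)-\gamma(z)(u-z)\ge\frac\mu{2\sigma}\bigl(|u+\beta|-|b|\bigr)\ge\frac\mu{2\sigma}|u-z|-\mu.
\]
As $\gamma$ is increasing, $y-\gamma(z)$ is normal to $[-1,1]$ at $z$. Hence
\[
\phi(u)-\phi(z)-y(u-z)\ge\tfrac\mu2Q|u-z|-\mu\ge\tfrac\mu4Q(u-z)^2-\mu,
\]
which gives~\eqref{eq:c1}. For $|v|\le\frac12$ we have $G(z,v)=\bigl||b|v-b/2\bigr|$. Thus $|v-y|/Q\le\sigma|v-\gamma(z)|+\mu\le G(z,v)+3\mu/2$, which is~\eqref{eq:c2}.
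\end{proof}

The number $Q$ is large when the term is close to its kink. For an $\ell_1$ penalty it therefore acts as a graded version of the classification of variables into active and inactive ones. For a general element we place a cross-polytope of large volume in a region where the element is nearly affine.

\begin{proposition}\label{prop:general}
Let $\rho=32\omega^2$, $\eta\in(0,1]$, $H\succeq(\eta/\rho)I$ and $c\in\R^d$. An $(\eta,\rho)$-central triple with $y+Hz=c$ and $Q\succeq I$ can be found with $O(\omega^3\log(2\omega/\eta))$ evaluations of $\phi$.
\end{proposition}
\begin{proof}
Let $\sigma$ range over the $2d$ vectors $\pm e_1,\dots,\pm e_d$, and let $\mu=\eta/(16d)$. For a finite convex function $m$, define
\[
J_m(z,P)=\tfrac12\|z\|_H^2-\ip cz+\avg_\sigma m(z+P\sigma)-\mu\log\det P
\]
on the set where $P\succ0$ is symmetric and all the points $z+P\sigma$ lie in $B$. On this set $z\in B$ and $\|Pe_i\|\le1$, so $P\preceq\sqrt d\,I$. Consequently $J_m$ is strongly convex with modulus $\lambda=\eta/\rho\le\mu/d$ for the norm $(\|z\|^2+\|P\|_F^2)^{1/2}$. Its sublevel sets are compact.

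\emph{Step 1: a model that is accurate at its own minimizer.}
Let $m_0(u)=\phi(0)+\ip{g^0}u$. By~\eqref{eq:upper}, $m_0\le\phi\le m_0+1$ on $B$. Apply the center of gravity method to $J_\phi$ on the convex body $\Omega=\{J_{m_0}\le\min J_{m_0}+1\}$, which has dimension $d'=d(d+3)/2$. Each step takes $2d$ evaluations. Recall that, for a convex function with oscillation $V$ on $\Omega$, the best of the first $i$ points of this method has error at most $V(1-1/e)^{i/d'}$ \cite[Theorem~2.1]{B15}.

Let $m\le\phi$ be the maximum of $m_0$ and of all the tangents of $\phi$ obtained. The run is also a valid run for $J_m$, because the values and subgradients used are those of $J_m$. The function $J_m$ has oscillation at most $2$ on $\Omega$, and its minimizer $(z,P)$ lies in $\Omega$. Hence, after $O(d^2\log(2\omega/\eta))$ steps, some point $(z',P')$ of the run satisfies
\[
J_m(z',P')\le J_m(z,P)+\lambda\eta^2/1024.
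\]
Strong convexity gives $\|(z+P\sigma)-(z'+P'\sigma)\|\le\eta/16$. Since $m$ includes the tangent at $z'+P'\sigma$, \eqref{eq:upper} yields
\begin{equation}\label{eq:acc}
(\phi-m)(z+P\sigma)\le\eta/16\qquad\text{for all }\sigma.
\end{equation}
We return $z$, $y=c-Hz$ and $Q=dP^{-1}\succeq I$.

\emph{Step 2: proof of~\eqref{eq:c1}.}
The point $(0,I/2)$ is strictly feasible. So there are subgradients $g_\sigma$, at $z+P\sigma$, of $m$ plus the indicator of $B$, such that
\begin{equation}\label{eq:kkt}
\avg_\sigma g_\sigma=y,\qquad\avg_\sigma\ip{g_\sigma}{\Delta\sigma}=\mu\tr(P^{-1}\Delta)\quad\text{for all symmetric }\Delta.
\end{equation}
Define
\[
\alpha_\sigma=\phi(z)-m(z+P\sigma)+\ip{g_\sigma}{P\sigma},\qquad
\beta_\sigma=\phi(z+P\sigma)-\phi(z)-\ip y{P\sigma}.
\]
The subgradient inequality and $m\le\phi$ give
\begin{equation}\label{eq:tang}
\phi(u)\ge\phi(z)-\alpha_\sigma+\ip{g_\sigma}{u-z}\qquad\text{for all }u\in B.
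\end{equation}
In particular $\alpha_\sigma\ge0$, and $\avg\beta_\sigma\ge0$ by convexity. By~\eqref{eq:acc} and by~\eqref{eq:kkt} with $\Delta=P$,
\[
\avg\alpha_\sigma+\avg\beta_\sigma\le\eta/16+\mu d=\eta/8.
\]
Fix $u\in B$ and put $a=u-z$. The weights $1+\frac12\ip a\sigma$ lie in $[0,2]$ and have mean $1$. Average~\eqref{eq:tang} with these weights and use~\eqref{eq:kkt} with $\Delta=aa^T$. This gives
\begin{equation}\label{eq:outer}
\phi(u)\ge\phi(z)+\ip ya+\tfrac\mu2a^TP^{-1}a-\eta/4.
\end{equation}
Since $\frac\mu2P^{-1}=\frac\eta{32d^2}Q$, condition~\eqref{eq:c1} follows.

\emph{Step 3: proof of~\eqref{eq:c2}.}
By~\eqref{eq:gap}, $\ip{v-y}{P\sigma}\le G(z,v)+\beta_\sigma$. By~\eqref{eq:outer}, $\beta_\sigma\ge-\eta/4$. Therefore
\begin{align*}
\|P(v-y)\|\le\sum_{i=1}^d|\ip{v-y}{Pe_i}|
&\le\sum_{i=1}^d\Bigl(G(z,v)+\beta_{e_i}+\beta_{-e_i}+\frac\eta4\Bigr)\\
&\le d\Bigl(G(z,v)+\frac\eta2\Bigr).\qedhere
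\end{align*}
\end{proof}

The triples $(z^t,y^t,Q^t)$ of a cycle are summarized by
\begin{equation}\label{eq:anchor}
\bar Q=\avg_tQ^t,\qquad\bar z=\bar Q^{-1}\avg_tQ^tz^t,\qquad\bar y\in\partial\phi(\avg_tz^t).
\end{equation}
The next lemma shows that the terms $D(z^t,y^t)$ control the distance from this summary to every test pair.

\begin{lemma}\label{lem:anchor}
Let the triples in~\eqref{eq:anchor} be $(\eta,\rho)$-central, let $(u,v)$ be a test pair, and put $h=\eta+\avg_tD(z^t,y^t)$. Then $h>0$ and
\begin{align}
\|u-\bar z\|_{\bar Q}^2&\le\rho h/\eta,\label{eq:a1}\\
\|v-\bar y\|^2_{\bar Q^{-1}}&\le2h\|v-\bar y\|,\label{eq:a2}\\
\|v-\bar y\|&\le h/\theta+\theta^\nu\quad\text{for all }\theta>0.\label{eq:a3}
\end{align}
\end{lemma}
\begin{proof}
Let $b(v)=\avg_tG(z^t,v)+\eta/2>0$. By~\eqref{eq:D} and~\eqref{eq:c1},
\[
h\ge\frac\eta\rho\avg_t\|u-z^t\|_{Q^t}^2+b(v).
\]
Since $\avg_t\|u-z^t\|_{Q^t}^2=\|u-\bar z\|^2_{\bar Q}+\avg_t\|\bar z-z^t\|^2_{Q^t}$, we get~\eqref{eq:a1}.

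Put $\tilde z=\avg_tz^t$. The difference $b(v)-G(\tilde z,v)$ does not depend on $v$, and $G(\tilde z,\bar y)=0$. Thus $b(v)=G(\tilde z,v)+b(\bar y)$, and both summands are at most $h$. Now~\eqref{eq:a3} follows from~\eqref{eq:coco}. Applying~\eqref{eq:c2} to $v$ and to $\bar y$ gives
\[
\avg_t\|(Q^t)^{-1}(v-\bar y)\|\le b(v)+b(\bar y)\le2h.
\]
The matrix inverse is convex, so $\bar Q^{-1}\preceq\avg_t(Q^t)^{-1}$. The Cauchy--Schwarz inequality then gives~\eqref{eq:a2}.
\end{proof}

The initial summary $(\bar z,\bar y,\bar Q)=(0,g^0,I)$ satisfies \eqref{eq:a1}--\eqref{eq:a3} with $\eta=h=1$, by the definition of a test pair.

Algorithm~\ref{alg} starts each cycle from the last summary and uses a multiple of $\bar Q$ as its metric. When $\nu>0$ it has one safeguard: an element whose accumulated residual becomes large switches to a multiple of the identity for the rest of the cycle.

\begin{algorithm}[ht]
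\caption{Parallel splitting with identification metrics}
\label{alg}
\begin{algorithmic}[1]
\State Choose $\varepsilon\in(0,1]$ and $\rho\ge1$. Set $\Lambda=1+\lceil\log_2(1/\varepsilon)\rceil$.
\State Set $(\bar z_j,\bar y_j,\bar Q_j)=(0,g_j^0,I)$ for all $j$.
\For{$\ell=1,\dots,\Lambda$}
\State Set $\eta=2^{-\ell}$, $K=(2^{\ell-1}\rho)^{1/(2+\nu)}$, $\delta=K^{-\nu}$ and $T=\lceil60K\rceil$.
\State Set $(z_j,y_j,H_j)=(\bar z_j,\bar y_j,(\delta/K)\bar Q_j)$ and $s_j=0$ for all $j$.
\For{$t=1,\dots,T$}
\State Compute $x^t$ by~\eqref{eq:master}.
\For{each $j\in[M]$, in parallel,}
\State Compute $u_j^t$ and $v_j^t$ by~\eqref{eq:uv}.
\State Find an $(\eta,\rho)$-central $(z_j^t,y_j^t,Q_j^t)$ satisfying~\eqref{eq:line}.
\State Set $(z_j,y_j)=(z_j^t,y_j^t)$ and $s_j=s_j+u_j^t-z_j^t$.
\If{$\nu>0$, $\|s_j\|^2_{H_j}>16\delta$ and $j$ was not reset in this cycle}
\State Reset $(z_j,y_j,H_j)=(0,\bar y_j,\delta I)$.
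\EndIf
\EndFor
\EndFor
\State Set $\bar x_\ell=\avg_tx^t$ and update all $(\bar z_j,\bar y_j,\bar Q_j)$ by~\eqref{eq:anchor}.
\EndFor
\State \Return $\hat x=\sum_\ell4^\ell\bar x_\ell\big/\sum_\ell4^\ell$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence results}

Fix an element and a test pair. Let $\bar r_\ell$ be the mean of $r^t$ over cycle $\ell$. Let $h_\ell=2^{-\ell}+\avg_tD(z^t,y^t)$ for the same cycle, and let $h_0=1$.

\begin{lemma}\label{lem:cycle}
For every cycle $\ell$, we have $\bar r_\ell+h_\ell\le2^{-\ell}+\frac14h_{\ell-1}$.
\end{lemma}
\begin{proof}
Write $h=h_{\ell-1}$. Since $T\ge60K$, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{t=1}^T\bigl(r^t+D(z^t,y^t)\bigr)\le15Kh.
\end{equation}
Let $H=K^{-1-\nu}\bar Q$ be the initial matrix of the cycle. The summary satisfies \eqref{eq:a1}--\eqref{eq:a3} with $2^{1-\ell}=\rho/K^{2+\nu}$ in place of $\eta$. Hence
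\begin{equation}\label{eq:two}
\|u-\bar z\|_H^2\le Kh,\qquad\|v-\bar y\|_{H^{-1}}^2\le2Kh\,\frac{\|v-\bar y\|}\delta.
\end{equation}
Let $t_0$ be the iteration at which the element is reset, or $t_0=T$ if it is not reset. Split the sum in~\eqref{eq:goal} into $\Sigma_1$, for $t\le t_0$, and $\Sigma_2$, for $t>t_0$. By Lemma~\ref{lem:id}, Young's inequality and~\eqref{eq:two},
\begin{equation}\label{eq:s1}
\Sigma_1\le\ip{v-\bar y}{s^{t_0}}+\tfrac12Kh-\tfrac12\|s^{t_0}\|_H^2.
\end{equation}
Without a reset, $\Sigma_2=0$. With a reset, apply Lemma~\ref{lem:id} from the state $(0,\bar y,\delta I)$ and maximize over the accumulated residual. In both cases,
\begin{equation}\label{eq:s2}
\Sigma_2\le\frac{\|v-\bar y-\delta u\|^2}{4\delta}\le\frac{\|v-\bar y\|^2}{2\delta}+\frac\delta2.
\end{equation}

\emph{Case 1: $Kh\le\delta$ or $\nu=0$.}
Use~\eqref{eq:a3} with $\theta=1/K$ in the first event, and with $\theta\to\infty$ in the second. Either way $\|v-\bar y\|\le2\delta$, so $\|v-\bar y\|_{H^{-1}}^2\le4Kh$. Then
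\[
\ip{v-\bar y}{s^{t_0}}\le4Kh+\tfrac14\|s^{t_0}\|_H^2,\qquad\text{hence}\qquad\Sigma_1\le\tfrac92Kh-\tfrac14\|s^{t_0}\|_H^2.
\]
If there is a reset, then $\frac14\|s^{t_0}\|_H^2>4\delta$, while $\Sigma_2\le\frac52\delta$. Thus $\Sigma_1+\Sigma_2\le\frac92Kh$.

\emph{Case 2: $Kh>\delta$ and $\nu>0$.}
Use~\eqref{eq:a3} with $\theta=K^{-1}\sqrt{Kh/\delta}$. Since $\nu\le1$, this gives
\[
\|v-\bar y\|\le2\sqrt{\delta Kh}\le2Kh.
\]
By~\eqref{eq:s2}, $\Sigma_2\le\frac52Kh$. By~\eqref{eq:two}, $\|v-\bar y\|_{H^{-1}}\le2Kh/\sqrt\delta$. No reset occurred before $t_0$, so $\|s^{t_0-1}\|_H\le4\sqrt\delta$. Both $u^{t_0}$ and $z^{t_0}$ lie in $B$, because $\nu>0$. Therefore
\[
\ip{v-\bar y}{s^{t_0}}=\ip{v-\bar y}{s^{t_0-1}}+\ip{v-\bar y}{u^{t_0}-z^{t_0}}\le8Kh+4Kh.
\]
Now~\eqref{eq:s1} gives $\Sigma_1\le\frac{25}2Kh$, and~\eqref{eq:goal} follows.
\end{proof}

\begin{theorem}\label{teo:main}
Let Assumptions~\ref{ass:holder} and~\ref{ass:radii} hold, and suppose that the local steps return $(\eta,\rho)$-central triples. Then Algorithm~\ref{alg} performs at most $375(\rho/\varepsilon)^{1/(2+\nu)}$ iterations, and
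\[
F(\hat x)-F^*\le\varepsilon\Gamma.
\]
\end{theorem}
\begin{proof}
Multiply the inequality of Lemma~\ref{lem:cycle} by $4^\ell$ and sum over $\ell$. The terms $4^\ell h_\ell$ telescope and $h_\Lambda>0$, so
\[
\sum_{\ell=1}^\Lambda4^\ell\bar r_\ell\le h_0+\sum_{\ell=1}^\Lambda2^\ell<2^{\Lambda+1}.
\]
This holds for every element and every test pair, in particular for the pairs of Lemma~\ref{lem:gap}. Hence $F(\hat x)-F^*\le2^{\Lambda+1}4^{-\Lambda}\Gamma\le\varepsilon\Gamma$.

Put $p=1/(2+\nu)\in[\frac13,\frac12]$. Since $2^{\Lambda-1}\le2/\varepsilon$, the number of iterations is at most
\[
\sum_{\ell=1}^\Lambda61(2^{\ell-1}\rho)^p\le\frac{61\cdot2^p}{1-2^{-p}}\Bigl(\frac\rho\varepsilon\Bigr)^p\le375\Bigl(\frac\rho\varepsilon\Bigr)^p.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:rounds}
Under Assumptions~\ref{ass:holder} and~\ref{ass:radii}, for $\varepsilon\in(0,1]$, a deterministic method finds $\hat x$ with $F(\hat x)-F^*\le\varepsilon\Gamma$ by solving $O((\omega^2/\varepsilon)^{1/(2+\nu)})$ subproblems~\eqref{eq:master}. It uses
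\[
O\Bigl(\omega^3\log\frac{2\omega}\varepsilon\cdot\Bigl(\frac{\omega^2}\varepsilon\Bigr)^{1/(2+\nu)}\Bigr)
\]
rounds with $\tau=1$. The implied constants are absolute.
\end{corollary}
\begin{proof}
Use Proposition~\ref{prop:general} for the local steps. By induction $\bar Q_j\succeq I$. Since $K\ge1$, every matrix used satisfies $H_j\succeq K^{-2-\nu}I\succeq(\eta/\rho)I$, as that proposition requires. The summaries take one more evaluation per element and cycle.
\end{proof}

For smooth elements, box constraints and a separable regularizer, subproblem~\eqref{eq:master} is a regularized box-constrained quadratic program with the sparsity of the element structure. The rate $1/k^3$ is thus of interest when evaluating the elements is the main cost. When the smooth part is already quadratic, it is better to put it in $\psi$ and to treat the nonsmooth terms as the elements.

\begin{corollary}\label{cor:l1}
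Let $F(x)=\psi(x)+\|Cx-b\|_1$, where $\psi$ is a convex quadratic and $C$ has full column rank. Suppose that numbers $R_j>0$ with $|(C(x^*-x^0))_j|\le R_j$ are known for some minimizer $x^*$. For $\varepsilon\in(0,1]$, a point with error at most $2\varepsilon\sum_jR_j$ is obtained by solving at most $1300/\sqrt\varepsilon$ linear systems. Their matrices have the form $\nabla^2\psi+C^TEC$ with $E\succ0$ diagonal, and at most $1+\lceil\log_2(1/\varepsilon)\rceil$ distinct matrices occur.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{teo:main} and Proposition~\ref{prop:abs}, with $\nu=0$, $L_j=2$ and $\rho=12$. Here $\X=\R^n$ and there are no resets, so the metric changes only between cycles.
\end{proof}

For the Lasso $\frac12\|Ax-b\|^2+\lambda\|x\|_1$ with a known bound $\|x^*\|_\infty\le R$, the error after $k$ linear systems is therefore $O(\lambda nR/k^2)$, whatever the matrix $A$.

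\section{Optimality of the exponent}
\label{sec:lower}

We now consider arbitrary randomized methods. They may compute freely with $\psi$, with the matrices $A_j$ and with all earlier answers.

\subsection{A family of hard problems}

The solution of each problem is a path in a layered network. The elements of a layer reveal the next vertex only when they are queried near the current one.

Fix integers $k,\tau\ge1$, $g\ge2$ and $p\ge11$, and put
\[
N=g^{p-1},\qquad\omega=2p+1,\qquad W=128(k+1)g^4,\qquad q=\lceil6W\ln N\rceil.
\]
We need two standard objects.
\begin{itemize}
\item There are unit vectors $\zeta_1,\dots,\zeta_N\in\R^p$ with $\ip{\zeta_a}{\zeta_b}\le1-1/(2g^2)$ for $a\ne b$. Indeed, a maximal $(1/g)$-separated subset of the unit ball of $\R^{p-1}$ has at least $N$ points, by comparing volumes. Lift it to the upper hemisphere.
\item There are maps $\kappa_1,\dots,\kappa_q:[N]\to[W]$ such that, for all $a\ne a'$, the equality $\kappa_i(a)=\kappa_i(a')$ holds for at most $2q/W$ indices $i$. Indeed, by Chernoff's bound, random maps fail for a given pair with probability at most $e^{-q/(3W)}\le N^{-2}$.
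\end{itemize}

The variables are $x^t_{ab}$, for $t\in[k+1]$ and $a,b\in[N]$. The variable $x^t_{ab}$ is the flow from vertex $a$ at level $t-1$ to vertex $b$ at level $t$. The function $\psi$ is the indicator of the polytope of nonnegative unit flows that start at vertex $1$ of level $0$ and end at level $k+1$.

Let $\chi(a,b)=(1,\zeta_a,\zeta_b)\in\R^\omega$. The hidden data are maps $\pi_1,\dots,\pi_{k+1}:[N]\to[N]$. Let $C_t$ be the convex cone generated by the vectors $\chi(a,\pi_t(a))$, $a\in[N]$. There is one element for each $j=(t,i,w)\in[k+1]\times[q]\times[W]$:
\[
A_jx=\sum_{a:\,\kappa_i(a)=w}\ \sum_{b}x^t_{ab}\,\chi(a,b),\qquad
f_j(u)=\frac{\dist(u,C_t)^{1+\nu}}{1+\nu}.
\]
Thus $M=(k+1)qW$. We call $t$ the \emph{layer} of the element.

At a point $u$ the oracle returns the subgradient $\|r\|^{\nu-1}r$, where $r$ is $u$ minus its projection onto $C_t$; it returns $0$ if $r=0$. The map $u\mapsto r$ is nonexpansive, and $r\mapsto\|r\|^{\nu-1}r$ is $\nu$-H\"older with constant at most $2$~\cite{RN20}. For $\nu=0$, all subgradients have norm at most $1$. So Assumptions~\ref{ass:holder} and~\ref{ass:radii} hold with $L_j=2$, $x^0=0$ and $R_j=\sqrt3$, and $\Gamma\le6M$.

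Put $a_0=1$ and $a_t=\pi_t(a_{t-1})$. The unit flow along this path has value $F^*=0$.

\begin{lemma}\label{lem:sound}
If a feasible $x$ delivers at most half of the flow to $a_{k+1}$, then $F(x)\ge M/W^{2+\nu}$.
\end{lemma}
\begin{proof}
Let $\ell_t=\sum_{b\ne a_t}x^t_{a_{t-1}b}$ be the flow that leaves the path in layer $t$. The flow through $a_t$ is at least the flow through $a_{t-1}$ minus $\ell_t$, so $\sum_t\ell_t\ge\frac12$.

Fix $t$ and consider the linear functional
\[
\vartheta(u_0,u',u'')=\bigl(u_0-\ip{\zeta_{a_t}}{u''}\bigr)-4g^2\bigl(u_0-\ip{\zeta_{a_{t-1}}}{u'}\bigr),
\]
whose norm is at most $8g^2$. It vanishes at $\chi(a_{t-1},a_t)$. It is at least $1/(2g^2)$ at $\chi(a_{t-1},b)$ for $b\ne a_t$. It lies in $[-8g^2,0]$ at $\chi(a,b)$ for $a\ne a_{t-1}$. In particular $\vartheta\le0$ on $C_t$, so $\dist(u,C_t)\ge\vartheta(u)/(8g^2)$. For $j=(t,i,\kappa_i(a_{t-1}))$ this gives
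\[
\dist(A_jx,C_t)\ge\frac{\ell_t}{16g^4}-\sum_{\substack{a\ne a_{t-1}\\\kappa_i(a)=\kappa_i(a_{t-1})}}\sum_bx^t_{ab}.
\]
The mean over $i$ of the last sum is at most $2/W$. Hence the mean distance over these $(k+1)q$ elements is at least
\[
\frac1{32(k+1)g^4}-\frac2W=\frac2W.
\]
By Jensen's inequality, $F(x)\ge(k+1)q\,(2/W)^{1+\nu}/(1+\nu)\ge M/W^{2+\nu}$.
\end{proof}

\subsection{The lower bound}

The next lemma is the usual information-theoretic argument for pointer chasing~\cite{NW93,Y20}, adapted to our oracle.

\begin{lemma}\label{lem:chase}
Let the maps $\pi_t$ be independent and uniformly random, and suppose that
\begin{equation}\label{eq:N}
N\ge112\,k^3\omega\tau W^2\ln^2N.
\end{equation}
A deterministic method with $k$ rounds guesses $a_{k+1}$ with probability at most $\frac12$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, the projection of a query onto $C_t$ lies in the cone of some $\omega$ generators, and it is also the projection onto that smaller cone. So a given query has at most $N^{2\omega}$ possible answers. Given the past, the answers of one layer in one round therefore have entropy at most $\Theta=2\omega qW\tau\ln N$. Since $q\le7W\ln N$, \eqref{eq:N} gives $N\ge8k^3\Theta$.

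Let $Y_i$ consist of the answers of the first $i$ rounds and of $a_0,\dots,a_i$. Each item of $Y_i$ is a function of the earlier items and of a single map $\pi_t$. Hence the maps remain independent given $Y_i$, and only the items that come from $\pi_t$ change the conditional law of $\pi_t$. Let $\Delta_i$ be the expected total variation distance between the law of $a_{i+1}$ given $Y_i$ and the uniform law. Then $\Delta_0=0$.

Fix $i\in[k]$, and let $Z$ be the answers of layer $i+1$ in round $i$. The law of $\pi_{i+1}$ given $Y_i$ depends only on $(Y_{i-1},Z)$. By the chain rule, the mutual information between $\pi_{i+1}$ and $Y_i$ is at most $i\Theta$. Let $\xi_a\in[0,1]$ be the total variation distance between the law of $\pi_{i+1}(a)$ given $Y_i$ and the uniform law. Subadditivity of entropy and the inequalities of Pinsker and Jensen give
\[
\E\,\avg_{a\in[N]}\xi_a\le\sqrt{\frac{k\Theta}{2N}}\le\frac1{4k}.
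\]
Given $Y_{i-1}$, the vertex $a_i$ depends only on $\pi_i$. It is thus independent of $Z$, and hence of the numbers $\xi_a$. Therefore
\[
\Delta_i=\E\,\xi_{a_i}\le\Delta_{i-1}+\E\,\avg_a\xi_a\le\Delta_{i-1}+\frac1{4k}.
\]
It follows that $\Delta_k\le\frac14$. The guess is a function of $Y_k$, so it is correct with probability at most $1/N+\Delta_k\le\frac12$.
\end{proof}

\begin{theorem}\label{teo:lower}
Let $\nu\in[0,1]$ and $k,\tau\ge1$. In each case below there is a finite family of problems~\eqref{eq:prob} satisfying Assumptions~\ref{ass:holder} and~\ref{ass:radii}, with common $\psi$, $A_j$, $L_j$, $R_j$ and $x^0$, such that the output $x$ of any randomized method with $k$ rounds obeys the stated bound on some member.
\begin{enumerate}
\item[(i)] With $\omega=O(\log(2k\tau))$ and an absolute constant $c>0$,
\[
\E[F(x)-F^*]\ge c\,\Gamma/k^{2+\nu}.
\]
\item[(ii)] For every $\beta>0$, with $\omega$ and $c_\beta>0$ depending only on $\beta$,
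\[
\E[F(x)-F^*]\ge c_\beta(k\tau)^{-\beta}\,\Gamma/k^{2+\nu}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Assume~\eqref{eq:N}, draw the maps at random, and fix the random seed of the method. An infeasible output has infinite value. A feasible output delivers more than half of the flow to at most one final vertex, which we take as a guess for $a_{k+1}$. Lemmas~\ref{lem:sound} and~\ref{lem:chase} give
\[
\E[F(x)-F^*]\ge\frac M{2W^{2+\nu}}\ge\frac\Gamma{12\,(256k)^{2+\nu}g^{12}}.
\]
After averaging over the seed, the same bound holds for some fixed maps.

Since $\ln^2N\le p^2g$, condition~\eqref{eq:N} follows from $g^{p-10}\ge C_0p^3k^5\tau$, with $C_0$ an absolute constant. For (i), take $g=2$ and the least admissible $p$. For (ii), fix $p$ with $60/(p-10)\le\beta$ and take the least admissible $g$. Then $g^{12}$ is at most $(k\tau)^\beta$ times a constant that depends only on $p$.
\end{proof}

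Suppose that $\tau$ is at most polynomial in $1/\varepsilon$ and that $\omega$ is a sufficiently large multiple of $\log(1/\varepsilon)$. Corollary~\ref{cor:rounds} and Theorem~\ref{teo:lower} then show that the worst-case number of rounds is $\varepsilon^{-1/(2+\nu)}$, up to powers of $\log(1/\varepsilon)$.

The theorem also holds when $\psi$ is the indicator of a box, at the price of many more variables. Use one variable in $[0,1]$ for each path from vertex $1$, let $\varsigma$ be their sum, and add the element $M|\varsigma-1|^{1+\nu}$ with $L=4M$ and $R=1$. If $\varsigma<\frac12$, this element is at least $M/4$. Otherwise, by homogeneity, the other elements add up to at least a quarter of their value at the unit flow $x/\varsigma$. Only the constants change.

The construction also shows why the radii must be given in advance. In case (i), $A_jx^*\ne0$ for only a fraction $1/W$ of the elements. So the quantity $\Gamma_*=\sum_jL_j\|A_j(x^*-x^0)\|^{1+\nu}$, formed with the true distances, equals $\Gamma/W$. In terms of $\Gamma_*$ the error is $\Omega(\Gamma_*/k^{1+\nu})$, which is the classical rate.

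\section{Final remarks}
\label{sec:rem}

For sums of low-dimensional convex elements with known bounds, rebuilding the metric from each cycle gains a full power of $k$ over acceleration and smoothing. The gain is global and does not depend on the number of variables or elements. No method gains a larger power once the element dimension is allowed to grow logarithmically.

Our results concern oracle rounds and exact coupling steps. We have not optimized the constants or the powers of $\omega$, and we have not tested the method numerically. The lower bound uses matrices $A_j$ with many nonzero columns and a large element dimension. It leaves open whether a faster rate is possible when each element involves only a few coordinates of a box. Other natural questions are whether the rate $1/k^3$ can be attained from gradients of the whole sum alone, and whether it survives inexact or asynchronous coupling steps.

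\end{document}
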